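# The Action-Gap Threshold of Byzantine-Resilient Distributed Q-Learning at Long Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*— A known sufficient condition in resilient distributed Q-learning asks that the optimal Q-values of different actions be separated by twice the diameter of the reliable agents' local optimal Q-functions. This article determines how far the factor two can be lowered by any algorithm that must eventually learn the optimal policy. We consider a fixed, known, directed network of $N$ agents, an $F$-local Byzantine set, and unrestricted messages and computation. For every such network we give an explicit formula for the best factor, up to an additive error that vanishes as $N\to\infty$ and the discount factor $\gamma\to1$. In this limit there is a phase transition. On complete networks with $N>2F$, the best factor tends to two exactly when $F/N$ is asymptotically at least $1-\gamma$, and the factor two needs no communication at all. Below the transition, a one-sided trimming of advantage functions is asymptotically optimal on complete networks. We also give a five-agent example in which the published resilient QD-learning algorithm learns a wrong policy although its separation condition holds.**

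***Index Terms*— Action gap, Byzantine agents, fundamental limits, multiagent reinforcement learning.**

## I. Introduction

In cooperative multiagent reinforcement learning, agents observe one Markov decision process, receive private costs, and seek a policy that minimizes the average of their discounted costs. QD-learning [3] solves this problem when all agents follow the protocol. Byzantine agents can misreport their costs without being detected, so exact optimization of the reliable agents' average is in general impossible [4], [5].

A policy is a discrete object, however, and can be learned exactly from inexact values. Xie, Mou, and Sundaram [1], [2] use this observation. Let $c$ be the largest sup-norm distance between the local optimal Q-functions of two reliable agents. Theorem 1 of [1] states that, on a $(2F+1)$-robust network, resilient event-triggered QD-learning finds the reliable agents' optimal policy whenever the optimal Q-values of distinct actions differ by at least $2c$.

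We ask for the smallest factor $\delta^*$ that can replace two on a given network. One might expect $\delta^*$ to be small whenever Byzantine agents are rare. We show that their share must instead be compared with $1-\gamma$, and we identify the critical ratio.

### A. Statement of Contributions

All results concern eventual learning on a fixed, known network, in the model of Section II.

First, we determine $\delta^*$ for every directed network, up to an additive error $O((1-\gamma)^{1/3}+1/N)$ with absolute constants (Theorem 1). The formula depends on the network only through the fractions of agents whose costs a learner cannot verify. The lower bounds use at most four states and apply to all algorithms.

Second, we locate a phase transition (Corollary 1). Agents that never communicate achieve the factor $2(1-1/N)$. As $N\to\infty$ and $\gamma\to1$, communication improves on the factor two exactly when the two unverifiable fractions of every cut sum to less than $2(1-\gamma)$, in the limit of their ratio.

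Third, for complete networks below the transition, we give a simple algorithm that attains the formula (Theorem 2). It deletes only the *largest* reported advantages and needs no knowledge of $c$ or of the gap.

Fourth, we show that the algorithm of [1] can fail at every separation factor below $\gamma/(3(1-\gamma))$ (Proposition 5). Thus [1, Theorem 1] does not hold as stated when $\gamma>6/7$. None of our proofs relies on that theorem.

### B. Comparison With Earlier Work

The closest work is [1], [2], which proposes the separation condition but gives no converse for it. Hairi et al. [6] prove impossibility results for Byzantine policy evaluation, and Wu et al. [7] bound the error of trimmed temporal-difference learning. Both concern a fixed policy. Lee and Panagou [8] learn the optimal Q-function exactly when links are attacked but all agents are reliable. Maity and Mitra [9] obtain nearly matching statistical bounds when the reliable agents share one reward model, which corresponds to $c=0$. For heterogeneous stochastic optimization, order-optimal error bounds appear in [10], [11]. We know of no earlier characterization of the separation factor for a given network, or of its phase transition.

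Several of our tools are borrowed. Lemma 1 is an instance of potential-based shaping [12] and is the unregularized form of the divergence correction of Hunt et al. [13]; see also [14]. Flooding along paths and simulating two executions across a cut are classical [15], and cuts made of two locally bounded sets appear in [16]. Coordinatewise trimmed means are standard [17]. The main new step is the matching analysis of two instances that must *both* satisfy the separation condition at *every* state.

### C. Organization of Article

Section II gives the model, and Section III treats learning without communication. Section IV reduces the problem to cuts. Section V presents the negative results, and Section VI the main theorems. Section VII evaluates the formula, and Section VIII concludes. The longer proofs are in the appendixes.

*Notation:* We write $h=1-\gamma$ and $x_+=\max\{x,0\}$. All norms are sup norms. A *table* is a real function of state-action pairs. A bar with subscript $\mathcal U$ denotes an average over the agents in $\mathcal U$.

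## II. Problem Formulation

The state space $\mathcal S$ is finite, the action set is $\{0,\dots,K-1\}$ with $K\ge2$, and $\gamma\in(0,1)$. For a transition kernel $P$, put $(Pf)(s,a)=\sum_{s'}p^a_{ss'}f(s')$. For a cost table $r$, let $Q[r]$ and $V[r]$ be the unique solution of
$$Q[r]=r+\gamma PV[r],\qquad V[r](s)=\min_aQ[r](s,a).$$
Both are continuous in $(P,r)$. The map $V[\cdot]$ is monotone and positively homogeneous, and $V[r+\kappa]=V[r]+\kappa/h$ for constants $\kappa$. Every table $Q$ equals $Q[r]$ for exactly one cost, namely $r=Q-\gamma P\min_aQ$. We may therefore specify an agent by its optimal Q-table.

The agents are the $N\ge2$ nodes of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. A set $\mathcal B\subsetneq\mathcal V$ is *$F$-local* if each node outside it has at most $F$ in-neighbors in it [18]. An *instance* consists of a state space, a kernel, an $F$-local Byzantine set $\mathcal B$, and mean costs $r_n$ for the agents in $\mathcal R=\mathcal V\setminus\mathcal B$.

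Write $Q^n=Q[r_n]$, $V^n=V[r_n]$, and $Q^{\mathcal U*}=Q[\bar r_{\mathcal U}]$. The *diameter* of a set $\mathcal U$ of agents is $\max_{n,l\in\mathcal U}\|Q^n-Q^l\|$. The diameter and the gap of an instance are
$$c=\max_{n,l\in\mathcal R}\|Q^n-Q^l\|,\qquad g=\min_s\min_{a\ne a'}|Q^{\mathcal R*}(s,a)-Q^{\mathcal R*}(s,a')|.\tag{1}$$

*Definition 1 (Separation):* For $\delta\ge0$, an instance is *$\delta$-separated* if $g>\delta c$.

The inequality is strict so that the optimal policy $\pi^{\mathcal R*}$ is unique even if $c=0$. Both separation and $\pi^{\mathcal R*}$ are preserved by small perturbations of the kernel and costs.

*Assumption 1:* All agents observe one state-action trajectory, generated by an external exploration rule that visits every pair infinitely often almost surely (a.s.). The next states and private costs at successive visits to a pair are independent and identically distributed, and the costs have finite means.

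Consequently, the empirical kernel $\hat P$ and the empirical costs $\hat r_n$ converge a.s.

*Assumption 2:* The agents know $\mathcal G$, $F$, and $\gamma$. Communication is synchronous, along edges, and unrestricted in size. Algorithms may be randomized. Byzantine agents know the instance, see all past messages, and may send arbitrary, different messages to their neighbors.

*Definition 2 (Threshold):* An algorithm *succeeds at level $\delta$* if, on every $\delta$-separated instance, for all data satisfying Assumption 1 and under every attack, each reliable agent a.s. outputs $\pi^{\mathcal R*}$ at all sufficiently large times. The infimum of the levels at which some algorithm succeeds is $\delta^*=\delta^*(\mathcal G,F,\gamma,K)$.

Our problem is to determine $\delta^*$. Assumptions 1 and 2 hold throughout.

## III. Learning Without Communication

Let $A^n(s,a)=Q^n(s,a)-V^n(s)\ge0$ be the *advantage* of agent $n$. Note that $\|A^n-A^l\|\le2\|Q^n-Q^l\|$. For a nonempty set $\mathcal U$ of reliable agents, define
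$$W_{\mathcal U}=V[\bar A_{\mathcal U}]\ge0,\qquad w_{\mathcal U}=h\|W_{\mathcal U}\|.$$
The function $W_{\mathcal U}$ is the average price that these agents pay for having to share one policy.

*Lemma 1:* For every such $\mathcal U$,
$$Q^{\mathcal U*}=\bar Q_{\mathcal U}+\gamma PW_{\mathcal U}.\tag{2}$$

*Proof:* The minimum over actions of the right side is $\bar V_{\mathcal U}+\min_a(\bar A_{\mathcal U}+\gamma PW_{\mathcal U})=\bar V_{\mathcal U}+W_{\mathcal U}$. Since $\bar Q_{\mathcal U}=\bar r_{\mathcal U}+\gamma P\bar V_{\mathcal U}$, the right side solves the Bellman equation for $\bar r_{\mathcal U}$. □

For $\delta,\rho\ge0$, define
$$J(\delta,\rho)=\max_p\Big\{\rho\Big(1-\sum_jp_j^2\Big)-\delta\sum_jjp_j\Big\},\tag{3}$$
where $p$ ranges over probability vectors on $\{0,\dots,K-1\}$. The function $J$ is convex and positively homogeneous, and it is nonincreasing in $\delta$. For $\rho>0$,
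$$\frac{(2\rho-\delta)_+^2}{8\rho}\le J(\delta,\rho)\le\frac{(2\rho-\delta)_+^2}{4\rho}\le\Big(\rho-\frac\delta2\Big)_+.\tag{4}$$
The first inequality follows by optimizing over $p$ supported on $\{0,1\}$, and it is an equality if $K=2$. For the second, the expression in (3) is at most $q(2\rho-\delta)-\rho q^2$, where $q=1-p_0$.

*Lemma 2:* Consider a $\delta$-separated instance. Let $\mathcal C\subseteq\mathcal R$ be nonempty with diameter at most $\rho$, and let $\varepsilon=1-|\mathcal C|/|\mathcal R|$.

1. We have $w_{\mathcal C}\le\rho$ and $w_{\mathcal R}\le J(\delta c,\rho)+2\varepsilon c$.
2. If $\delta\le2$ and $2\rho+2\varepsilon c<\delta c$, then $w_{\mathcal R}\le\varepsilon(2-\delta)c$.
3. If $\delta\ge2(1-1/|\mathcal R|)$, then $\pi^{\mathcal R*}$ is the unique optimal policy of every reliable agent.

The proof is in Appendix A.

*Proposition 1:* Without communication, success at level $\delta$ is possible if and only if $\delta\ge2(1-1/N)$. In particular, $\delta^*\le2(1-1/N)$.

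*Proof:* By Lemma 2(3), it suffices for each agent to solve its own empirical model.

For the converse, take one state and $\mathcal B=\emptyset$. On actions $0$ and $1$, give agent $v$ the Q-values $(\kappa,0)$ and all others $(\kappa-1,1)$, with $\kappa>0$ small. Give each action $j\ge2$ the value $jL$, with $L$ large. Then $c=1$, $g=2(1-1/N)-\kappa$, and action $0$ is optimal. Agent $v$ has the same observations in the instance where everyone has its table. There $c=0<g$, and action $1$ is optimal. □

## IV. Reduction to Cuts

*Definition 3 (Cut):* A cut $\chi=(v,\mathcal B_1,\mathcal B_2)$ consists of two $F$-local sets and a node $v$ outside both. Its *core* $\mathcal C$ is the set of nodes, including $v$, that have a directed path to $v$ avoiding $\mathcal B_1\cup\mathcal B_2$. Put $\mathcal R_i=\mathcal V\setminus\mathcal B_i$, $\mathcal D_i=\mathcal R_i\setminus\mathcal C$, and
$$\varepsilon_i=\frac{|\mathcal D_i|}{|\mathcal R_i|},\qquad\lambda_i=\frac{\varepsilon_i}{1-\gamma},\qquad\Lambda=\lambda_1+\lambda_2.\tag{5}$$
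We label the sets so that $\varepsilon_1\ge\varepsilon_2$.

Thus $\varepsilon_i$ is the fraction of $\mathcal R_i$ whose costs $v$ cannot verify while it is undecided between $\mathcal B_1$ and $\mathcal B_2$.

*Definition 4 (Ambiguous Pair):* An ambiguous pair at level $\delta$ for $\chi$ consists of two $\delta$-separated instances with Byzantine sets $\mathcal B_1$ and $\mathcal B_2$, the same kernel, the same costs on $\mathcal C$, and different optimal policies. Let $\tau(\chi)$ be the supremum of the levels at which such a pair exists, or zero if there is none.

The next algorithm establishes what is possible in principle. It is not efficient.

**Algorithm 1: Learning by Consistent Instances at Level $\delta$**

At each time in a fixed infinite schedule, with spacing at least $N$:

1. Each agent sends $\hat r_n$ along all simple directed paths that start at it. Missing or malformed tables are replaced by zero.
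2. Agent $v$ calls an instance $(\hat P,\mathcal B',(r'_n))$ *consistent* if $v\notin\mathcal B'$ and every simple path to $v$ that avoids $\mathcal B'$ delivered the table $r'_n$ of its first node $n$. This includes the trivial path, which delivers $\hat r_v$.
3. Agent $v$ outputs the first policy, in a fixed order, that is optimal for some consistent $\delta$-separated instance. If there is none, it outputs any policy.

*Proposition 2:* We have $\delta^*=\max_\chi\tau(\chi)$.

*Proof:* Let $\delta>\max_\chi\tau(\chi)$, and run Algorithm 1 on a $\delta$-separated instance. The empirical instance $(\hat P,\mathcal B,(\hat r_n))$ is consistent. Almost surely it is eventually $\delta$-separated, with optimal policy $\pi^{\mathcal R*}$. Any other consistent instance agrees with it on the core of $(v,\mathcal B,\mathcal B')$. No ambiguous pair exists at level $\delta$, so the output is eventually correct.

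Now let $\delta<\tau(\chi)$ and take an ambiguous pair at level $\delta$. Perturb its kernel slightly so that all transitions have positive probability. Uniformly random actions and deterministic costs then satisfy Assumption 1.

Run any algorithm on both instances side by side, with the same trajectory and the same random bits on $\mathcal C$. Agents in $\mathcal B_1\cap\mathcal B_2$ stay silent. An agent that is Byzantine in only one execution sends there what it sends in the other. These attacks are admissible: the attackers in either execution can simulate the other execution's agents outside $\mathcal C$ from the trajectory, past messages, and their own random bits.

Every in-neighbor of $\mathcal C$ lies in $\mathcal C\cup\mathcal B_1\cup\mathcal B_2$. By induction on time, each agent in $\mathcal C$ has identical views in the two executions. Hence $v$ fails with probability at least $1/2$ in one of them. □

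We will approximate $\tau(\chi)$ by the following quantity.

*Definition 5:* For $\lambda_1\ge\lambda_2\ge0$, let $\theta=\theta(\lambda_1,\lambda_2)$ be the largest $\delta\in[0,2]$ that satisfies at least one of
$$\delta\Big(1+\frac\delta2\Big)\le2\lambda_1+\lambda_2\delta,\qquad\qquad\delta\le\Lambda\Big(1+\frac{J(\delta,1)}2\Big).\tag{6}$$

The function $\theta$ is nondecreasing in both arguments, and
$$\min\{2,\Lambda\}\le\theta\le\min\big\{3\lambda_1,\ \sqrt{1+4\Lambda}-1\big\}.\tag{7}$$
The lower bound follows from the second condition in (6). The first condition implies $\delta\le2\lambda_1$ and $\delta(1+\delta/2)\le2\Lambda$. By (4), the second implies $\delta\le3\lambda_1$ and $\delta(1+\delta/2)\le\Lambda(3/2-\delta/4)(1+\delta/2)\le2\Lambda$. This proves (7). In particular, $\theta=2$ if and only if $\Lambda\ge2$.

The conditions in (6) say that the function
$$\Psi(\delta,\rho)=2\lambda_1+2\lambda_2\rho+\Lambda J(\delta,\rho)-\delta(1+\rho)$$
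is nonnegative at $\rho=\delta/2$ and at $\rho=1$, respectively. Since $\Psi$ is convex in $\rho$,
$$0\le\delta/2\le\rho\le1\ \text{ and }\ \Psi(\delta,\rho)\ge0\quad\Longrightarrow\quad\delta\le\theta.\tag{8}$$

## V. Limits Imposed by Byzantine Agents

The proofs of Propositions 3 and 4 are in Appendix B.

*Proposition 3:* Every cut satisfies $\tau(\chi)\ge\theta(\lambda_1,\lambda_2)-8\sqrt{\varepsilon_1}$.

*Proposition 4:* Let $\eta$ be a positive multiple of $1/|\mathcal R_1|$ with $\eta\le\min\{\varepsilon_1,1/2\}$. Then
$$\tau(\chi)\ge\frac{2\eta(1-\gamma\eta)}{h+\gamma\eta}\ge2-2\eta-\frac{2h}\eta.\tag{9}$$

*Remark 1:* In Proposition 4, a minority objects to the optimal action at a recurring state, and its objection accumulates over the horizon. The need to keep a gap at that state limits the objection. With $\eta=\lambda h$ and $h\to0$, the bound is only $2\lambda/(1+\lambda)<2$.

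Proposition 3 overcomes this limit with a state at which the *core agents disagree among themselves*. Each agent likes the action leading there, because it values that state under its own policy. The group avoids the action by a wide margin. Unverifiable agents can then report extreme preferences for it without closing any gap. This is why the threshold reaches two at a finite value of $\Lambda$.

We next examine Algorithm 3 of [1]. At the $k$th visit to a pair, each agent takes a Q-learning step of size $\zeta_k$. It also adds $b$ times the sum of the differences between its neighbors' last broadcast values and its own value, after discarding up to $F$ of the largest positive differences and up to $F$ of the most negative ones. Triggering keeps each broadcast value within $\psi(k)$ of the sender's current value. For $N=5$, the conditions in [1] imply
$$0<b\le\tfrac14,\quad0<\zeta_k\le\tfrac15,\quad\zeta_k\to0,\quad\sum_k\zeta_k=\infty,\quad\frac{\zeta_{k-1}}{\zeta_k}\to1,\quad\frac{\psi(k)}{\zeta_k}\to0.$$

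*Proposition 5:* Consider the complete graph on five nodes, which is $3$-robust, with $F=1$. For every $0<g<\gamma/(3h)$, there is a deterministic instance with three states, two actions, diameter $1$, and gap $g$, together with an attack, on which Algorithm 3 of [1], initialized at zero, converges to a wrong policy.

The proof is in Appendix D. For example, $\gamma=0.9$ and $g=2.5$ meet the separation hypothesis of [1, Theorem 1]. By Proposition 1, the agents would learn the correct policy in that instance by ignoring each other.

## VI. The Optimal Separation Factor

The next result, proved in Appendix C, matches Proposition 3.

*Proposition 6:* Every cut satisfies $\tau(\chi)\le\theta(\lambda_1,\lambda_2)+16\varepsilon_1$.

Let $\Theta$, $\varepsilon_{\mathcal G}$, and $\Lambda_{\mathcal G}$ be the maxima over all cuts of $\theta(\lambda_1,\lambda_2)$, $\varepsilon_1$, and $\Lambda$, respectively.

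*Theorem 1:* Under Assumptions 1 and 2, for every directed graph $\mathcal G$, every $F$, every $K\ge2$, and every $\gamma\in(0,1)$,
$$-8\sqrt{\varepsilon_{\mathcal G}}\le\delta^*-\Theta\le16\,\varepsilon_{\mathcal G},\tag{10}$$
$$-8(1-\gamma)^{1/3}-\frac4N\le\delta^*-\Theta\le32(1-\gamma).\tag{11}$$

*Proof:* Propositions 2, 3, and 6 give (10).

For the upper bound in (11), a cut with $\Lambda\ge2$ has $\tau\le2=\theta$. Any other cut has $\varepsilon_1<2h$, and Proposition 6 applies.

For the lower bound, we may assume $h^{1/3}<1/4$, because $\Theta\le2$. If $\varepsilon_{\mathcal G}\le h^{2/3}$, use (10). Otherwise, choose a cut with $\varepsilon_1>h^{2/3}$. We can arrange that $|\mathcal R_1|\ge N/2$. Indeed, if this fails, then $|\mathcal B_1|>N/2$, and the cut $(v,\emptyset,\mathcal B_1)$ has first reliable set $\mathcal V$ and first fraction above $1/2$.

Let $\eta$ be the least multiple of $1/|\mathcal R_1|$ that is at least $h^{2/3}$. Then $\eta\le\varepsilon_1$ and $\eta\le h^{2/3}+2/N$. Moreover, either $\eta=1/|\mathcal R_1|\le1/2$ or $\eta\le2h^{2/3}<1/2$. By (9),
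$$\delta^*\ge2-4h^{1/3}-4/N\ge\Theta-4h^{1/3}-4/N.\qquad\square$$

*Corollary 1 (Phase Transition):* Along any sequence of networks and parameters with $N\to\infty$ and $\gamma\to1$,
$$\delta^*\to2\iff\liminf\Lambda_{\mathcal G}\ge2,\qquad\qquad\delta^*\to0\iff\Lambda_{\mathcal G}\to0.$$

*Proof:* By (11), $\delta^*-\Theta\to0$. By (7), $\min\{2,\Lambda_{\mathcal G}\}\le\Theta\le\sqrt{1+4\Lambda_{\mathcal G}}-1$, and also $\Theta\le2$. □

*Remark 2:* On every fixed network with $F\ge1$, we have $\lim_{\gamma\to1}\delta^*=2(1-1/N)$, exactly the value without communication. To see this, combine Proposition 1 with (9) for a cut $(v,\emptyset,\{n\})$ and $\eta=1/N$.

*Remark 3:* A graph is $(2F+1)$-robust if, of any two disjoint nonempty node sets, one contains a node with at least $2F+1$ in-neighbors outside that set [18]. On an undirected graph of this kind, every core equals $\mathcal V\setminus(\mathcal B_1\cup\mathcal B_2)$. Otherwise, the core and the rest of this set would have no edge between them, and each of their nodes would have at most $2F$ neighbors outside its own part. Thus $\varepsilon_1=|\mathcal B_2\setminus\mathcal B_1|/(N-|\mathcal B_1|)$, and symmetrically for $\varepsilon_2$.

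Now let $\mathcal G$ be complete with $N>2F$. Its $F$-local sets are the sets of size at most $F$. Two disjoint sets of size $F$ maximize both fractions, giving
$$\varepsilon=\frac F{N-F},\qquad\lambda=\frac\varepsilon{1-\gamma},\qquad\Theta=\theta(\lambda,\lambda).$$
Here the first condition in (6) reads $\delta\le2\lambda$ and implies the second. Hence $\Theta=2$ for $\lambda\ge1$. For $\lambda<1$, $\Theta$ is the unique solution of
$$\Theta=\lambda\big(2+J(\Theta,1)\big).\tag{12}$$
As $\gamma\to1$, the condition $\liminf\lambda\ge1$ is equivalent to $\liminf F/((1-\gamma)N)\ge1$. Below this point, Algorithm 1 can be replaced by a much simpler rule.

**Algorithm 2: One-Sided Advantage Trimming on a Complete Network**

At each time in a fixed infinite schedule, each agent does the following, using the kernel $\hat P$:

1. Broadcast $Q[\hat r_n]$ and collect all $N$ tables, including its own. Replace missing or malformed tables by zero. Compute the advantages of each table.
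2. For each $(s,a)$, let $\tilde Q(s,a)$ be the mean Q-value after deleting the $F$ largest and the $F$ smallest.
3. For each $(s,a)$, let $\tilde A(s,a)$ be the mean advantage after deleting only the $F$ largest.
4. Compute $\tilde W=V[\tilde A]$, and output a policy that minimizes $\tilde Q+\gamma\hat P\tilde W$ at every state.

*Theorem 2:* Under Assumptions 1 and 2, on a complete network with $N>2F$ and $\lambda<1$, Algorithm 2 succeeds at the level $\Theta$ given by (12). No algorithm succeeds at a level below $\Theta-8\sqrt{F/(N-F)}$.

*Proof:* The second claim is (10). For the first, the empirical instance is a.s. eventually $\Theta$-separated with the correct optimal policy. All quantities below refer to that instance. Fix $(s,a)$.

For $j\le N-F$, the $j$th smallest report is at most the $j$th smallest reliable value. Thus $\tilde Q$ is at most the mean of the reliable values without their $F$ smallest. That mean is at most $\bar Q_{\mathcal R}+Fc/|\mathcal R|$. By symmetry, $\|\tilde Q-\bar Q_{\mathcal R}\|\le\varepsilon c$.

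The same comparison gives $\tilde A\le\bar A_{\mathcal R}$. All retained advantages are nonnegative. At most $F$ reliable advantages are deleted, each at most $\bar A_{\mathcal R}+2c$. Therefore
$$(1-\varepsilon)\bar A_{\mathcal R}-2\varepsilon c\le\tilde A\le\bar A_{\mathcal R}.$$
Applying $V[\cdot]$ yields $0\le W_{\mathcal R}-\tilde W\le\lambda(2c+w_{\mathcal R})$. Lemma 2(1) with $\mathcal C=\mathcal R$ gives $w_{\mathcal R}\le cJ(\Theta,1)$. By (2), the estimated difference between two actions is in error by at most
$$2\varepsilon c+\gamma\lambda c\big(2+J(\Theta,1)\big)\le\lambda c\big(2+J(\Theta,1)\big)=\Theta c<g.$$
The minimizing action is therefore correct. □

*Remark 4:* The schedules in both algorithms may be arbitrarily sparse. Restricting the asymptotic frequency of communication does not change $\delta^*$, provided that exchanges never stop.

## VII. Numerical Example

For two actions and $0<\lambda\le1$, (12) has the solution
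$$\theta(\lambda,\lambda)=2-\frac4\lambda\Big(\sqrt{1+\lambda-\lambda^2}-1\Big).$$
For a one-sided cut, (6) and (7) give $\theta(\Lambda,0)=\min\{2,\sqrt{1+4\Lambda}-1\}$. Table I evaluates both formulas. The curves differ below the transition but reach two at the same point.

TABLE I. Values of $\theta$ for Two Actions

| $\Lambda$ | 0.2 | 0.5 | 1 | 1.5 | $\ge2$ |
|---|---|---|---|---|---|
| $\theta(\Lambda/2,\Lambda/2)$ | 0.239 | 0.564 | 1.056 | 1.521 | 2 |
| $\theta(\Lambda,0)$ | 0.342 | 0.732 | 1.236 | 1.646 | 2 |

## VIII. Conclusion

We determined the separation factor needed for resilient policy learning on every fixed, known network, up to an error that vanishes for large networks and long horizons. In that limit, a Byzantine fraction of $1-\gamma$ removes the whole worst-case benefit of communication for this task, even on a complete network. We have not determined the exact finite-size threshold, the sample complexity, or whether the threshold can be reached efficiently on general networks.

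## Appendix A: Proof of Lemma 2

Fix a state $s$, an ordering $a_0,\dots,a_{K-1}$ of the actions, and a set $\mathcal U$ of diameter at most $d$. For each $n\in\mathcal U$, choose an action $\sigma_n$ that minimizes $Q^n(s,\cdot)$. Let $p_j$ be the fraction of agents with $\sigma_n=a_j$. Then
$$\sum_jp_j\bar A_{\mathcal U}(s,a_j)=\frac1{|\mathcal U|^2}\sum_{n,l\in\mathcal U}\big(Q^l(s,\sigma_n)-Q^n(s,\sigma_n)\big)\le d\Big(1-\sum_jp_j^2\Big),\tag{13}$$
because the terms $(n,l)$ and $(l,n)$ cancel when $\sigma_n=\sigma_l$. In particular, $\min_a\bar A_{\mathcal C}(s,a)\le\rho$ at every state, so $w_{\mathcal C}\le\rho$.

Now let $s$ maximize $W_{\mathcal R}$, and order the actions by increasing $Q^{\mathcal R*}(s,\cdot)$. By (2), $\bar A_{\mathcal R}(s,a_j)+\gamma PW_{\mathcal R}(s,a_j)\ge W_{\mathcal R}(s)+jg$. Hence
$$\bar A_{\mathcal R}(s,a_j)\ge w_{\mathcal R}+jg.\tag{14}$$
Advantages are nonnegative and differ between reliable agents by at most $2c$. Therefore
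$$(1-\varepsilon)\bar A_{\mathcal C}\le\bar A_{\mathcal R}\le\bar A_{\mathcal C}+2\varepsilon c.\tag{15}$$

*Part 1.* By (14) and (15), $\bar A_{\mathcal C}(s,a_j)\ge w_{\mathcal R}+j\delta c-2\varepsilon c$. Substitute this in (13) with $\mathcal U=\mathcal C$, and use (3).

*Part 2.* The same bound gives $\bar A_{\mathcal C}(s,a_j)>2\rho$ for $j\ge1$. Thus no agent in $\mathcal C$ has zero advantage at such an action. In (13) with $\mathcal U=\mathcal R$, the fraction $q=1-p_0$ is therefore at most $\varepsilon$. Together with (14), this gives $w_{\mathcal R}+q\delta c\le2qc$, as required.

*Part 3.* If some reliable agent has zero advantage at $(s,a_j)$, then $\bar A_{\mathcal R}(s,a_j)\le2c(1-1/|\mathcal R|)<g$. By (14), $j=0$. So $a_0$ is every agent's unique optimal action at $s$, and $w_{\mathcal R}\le\bar A_{\mathcal R}(s,a_0)=0$. Hence $W_{\mathcal R}=0$. Every state is then a maximizer, and the argument applies to all states. □

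## Appendix B: Proofs of Propositions 3 and 4

In both constructions we specify the agents' optimal Q-tables. Any action $j\ge2$ that is not described leads to the state $z$ and has Q-value $jL$ for all agents. For large $L$, these actions are never optimal and do not reduce the gap. We write $W_i=W_{\mathcal R_i}$. Tables assigned to $\mathcal D_i$ are used only in instance $i$, so $\mathcal D_1$ and $\mathcal D_2$ may overlap.

*Proof of Proposition 3:* Write $\varepsilon=\varepsilon_1$ and $\delta=\theta-8\sqrt\varepsilon$. We may assume $\delta>0$. Since $\theta\le\min\{2,3\varepsilon/h\}$, we have $0<\varepsilon<1/16$ and $h<3/32$. Hence $\gamma(1-\varepsilon)>5/6$.

Choose $\rho\in\{\theta/2,1\}$ with $\Psi(\theta,\rho)\ge0$, and put $c_1=1$ and $c_2=\rho$. We construct instances with different optimal policies such that instance $i$ has diameter at most $c_i$ and gap at least $\delta c_i$. They form an ambiguous pair at every level below $\delta$.

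*Step 1: Dividing the core.* Let $m=|\mathcal C|$. Since $\varepsilon\ge1/(m+1)$, we have $1/m\le2\varepsilon$. Draw labels $\sigma_n$, $n\in\mathcal C$, independently from a maximizer in (3) for $J(\delta,\rho)$. Let $p$ be their empirical distribution, and put
$$w=\rho\Big(1-\sum_jp_j^2\Big)-\delta\sum_jjp_j.$$
In expectation, sampling multiplies the first term by $1-1/m$ and preserves the second. We can therefore fix labels with $w\ge J(\delta,\rho)-2\varepsilon$.

Because $2\rho-\delta\ge8\sqrt\varepsilon$, (4) gives $J(\delta,\rho)\ge8\varepsilon$. Thus $6\varepsilon\le w\le\rho$, and
$$x:=\gamma(1-\varepsilon)w-5\varepsilon\in[0,\rho].$$

*Step 2: The instances.* The states are $s_0,u_1,u_2,z$. At $s_0$, action $0$ leads to $u_1$ and action $1$ leads to $u_2$. At each $u_i$, action $0$ stays and action $1$ leads to $z$. The state $z$ is absorbing. The Q-values of actions $(0,1)$ are as follows, with $y$ chosen in Step 5.

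| State | $\mathcal C$ | $\mathcal D_1$ | $\mathcal D_2$ |
|---|---|---|---|
| $s_0$ | $(y,0)$ | $(y+c_1,-c_1)$ | $(y-c_2,c_2)$ |
| $u_1$ | $(x,0)$ | $(x+c_1,-c_1)$ | $(0,0)$ |
| $u_2$ | $(x,0)$ | $(0,0)$ | $(x+c_2,-c_2)$ |

At $z$, for every action $j$, set
$$Q^n(z,j)=\begin{cases}j\delta+\rho\,(p_j-\mathbf 1\{\sigma_n=j\}),&n\in\mathcal C,\\ j\delta,&n\notin\mathcal C.\end{cases}$$
Since $x\le\rho\le c_i$, instance $i$ has diameter at most $c_i$.

*Step 3: The state $z$.* In both instances, the average Q-value of action $j$ is $j\delta$. All actions have the same successor, so by (2) the gap at $z$ is $\delta$. Evaluating each core agent's table at its own label gives $\bar V_{\mathcal C}(z)\le-w$. Therefore $W_i(z)\ge(1-\varepsilon)w/h$.

*Step 4: The states $u_1,u_2$.* In instance $i$, the average advantage of action $1$ is zero at both states. The average advantage $\alpha$ of action $0$ is $x+2\varepsilon_ic_i$ at $u_i$ and $(1-\varepsilon_i)x$ at $u_{3-i}$. In either case,
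$$\gamma W_i(z)-\frac\alpha h\ge\frac{(x+5\varepsilon)-(x+2\varepsilon)}h=3\lambda_1\ge\delta.$$
Thus staying is optimal, with gap at least $\delta$, and $W_i=\alpha/h$ at these states. In particular, $W_i(u_i)-W_i(u_{3-i})=\lambda_i(2c_i+x)$.

*Step 5: The state $s_0$.* By (2) and $\varepsilon_i+\gamma\lambda_i=\lambda_i$,
$$Q^{\mathcal R_i*}(s_0,0)-Q^{\mathcal R_i*}(s_0,1)=\begin{cases}y+\lambda_1(2c_1+\gamma x),&i=1,\\ y-\lambda_2(2c_2+\gamma x),&i=2.\end{cases}$$
Choose $y$ so that the first difference is $\delta c_1$. The second is then at most $-\delta c_2$, which completes the construction, provided that
$$2\lambda_1+2\lambda_2\rho+\Lambda\gamma x\ge\delta(1+\rho).\tag{16}$$

If $\Lambda\ge2$, then $\theta=2$ and $\rho=1$, so (16) holds. Suppose $\Lambda<2$. Since $w\le1$,
$$\gamma x\ge w-2h-6\varepsilon\ge J(\theta,\rho)-2h-8\varepsilon.$$
Using $\Lambda h\le2\varepsilon$ and $\Psi(\theta,\rho)\ge0$, the left side of (16) is at least $\theta(1+\rho)-20\varepsilon$. Since $20\varepsilon\le8\sqrt\varepsilon=\theta-\delta$, (16) follows. □

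*Proof of Proposition 4:* Put $\delta=2\eta(1-\gamma\eta)/(h+\gamma\eta)$ and $y=\delta+2\eta$. Direct rearrangement gives
$$2-y=\frac{2h(1-2\eta)}{h+\gamma\eta}\ge0,\qquad\delta=2\eta+\frac{\gamma\eta(2-y)}h.$$
Use states $s_0,u,z$. At $s_0$, actions $0$ and $1$ lead to $u$ and $z$, respectively. At $u$ and $z$, both actions stay. The base table has rows $(0,\kappa)$, $(0,y)$, and $(0,L)$ at these three states, with $\kappa>0$ small.

In instance 2, every agent has the base table. Its diameter is zero, its gap is positive, and action $0$ is optimal at $s_0$.

In instance 1, exactly $\eta|\mathcal R_1|$ agents of $\mathcal D_1$ add $(1,-1)$ to the rows at $s_0$ and $u$. The diameter is $1$. At $u$, action $0$ is optimal with gap $y-2\eta=\delta$. Also $W_1(u)=\eta(2-y)/h$ and $W_1(z)=0$. By (2), action $1$ is optimal at $s_0$, with gap $\delta-\kappa$. Letting $\kappa\to0$ gives $\tau(\chi)\ge\delta$.

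Finally, $h+\gamma\eta\ge\eta$ implies
$$2-\delta=\frac{2h(1-\eta)+2\gamma\eta^2}{h+\gamma\eta}\le\frac{2h}\eta+2\eta.\qquad\square$$

## Appendix C: Proof of Proposition 6

Take an ambiguous pair at level $\delta$, with diameters $c_1,c_2$. Write $\varepsilon=\varepsilon_1$, $W_j=W_{\mathcal R_j}$, and $w_j=w_{\mathcal R_j}$. Agent $v$ has the same table in both instances, so Lemma 2(3) forces $\delta<2$. We may therefore assume $\Lambda<2$. We may also assume $\delta':=\delta-16\varepsilon>0$. It remains to prove $\delta'\le\theta$.

The diameters cannot both vanish, since all reliable agents in both instances would then have the cost of $v$. Rescale all costs so that $c_i=1$ and $c_k=\rho\le1$, where $\{i,k\}=\{1,2\}$. The core has diameter at most $\rho$.

Applying $V[\cdot]$ to (15) gives $(1-\varepsilon_j)W_{\mathcal C}\le W_j\le W_{\mathcal C}+2\lambda_jc_j$ for $j=1,2$. Together with $w_{\mathcal C}\le1$, this yields
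$$W_i-W_k\le2\lambda_i+\lambda_kw_{\mathcal C},\qquad W_k-W_i\le2\lambda_k\rho+\lambda_iw_{\mathcal C},\qquad w_{\mathcal C}\le w_i+\varepsilon.\tag{17}$$
Also $\|\bar Q_{\mathcal R_j}-\bar Q_{\mathcal C}\|\le\varepsilon_jc_j$.

At a state where the optimal actions differ, add the two margins by which each instance prefers its own action to the other's. By (2),
$$\delta(1+\rho)<2(\varepsilon_i+\varepsilon_k\rho)+\gamma\max_s(W_i-W_k)(s)+\gamma\max_s(W_k-W_i)(s).\tag{18}$$
We will use the fact that $\Psi(\delta',\cdot)\ge\Psi(\delta,\cdot)+16\varepsilon$, which holds because $J$ is nonincreasing in its first argument.

*Case 1: $\rho\ge\delta'/2$.* Lemma 2(1) and (17) give $w_{\mathcal C}\le J(\delta,\rho)+3\varepsilon$. Substituting (17) in (18),
$$\delta(1+\rho)<2\lambda_i+2\lambda_k\rho+\Lambda w_{\mathcal C}\le2\lambda_1+2\lambda_2\rho+\Lambda J(\delta,\rho)+6\varepsilon.$$
Hence $\Psi(\delta',\rho)\ge0$, and (8) gives $\delta'\le\theta$.

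*Case 2: $\rho<\delta'/2$.* Lemma 2(2) applies to instance $i$. It gives $w_i\le\varepsilon_i(2-\delta)$, and hence $w_{\mathcal C}\le3\varepsilon$. In (18), use $W_i-W_k\le W_i\le\lambda_i(2-\delta)$ and the second bound in (17). We obtain
$$\delta(1+\rho)<\lambda_i(2-\delta)+2\lambda_k\rho+8\varepsilon.$$
Both sides are affine in $\rho$, and $0\le\rho\le\delta/2$. The inequality therefore also holds with $\rho$ replaced by $0$ or by $\delta/2$. If it holds at $0$, multiply it by $1+\delta/2\le2$ and use $(2-\delta)(1+\delta/2)\le2$. In either case,
$$\delta(1+\delta/2)<2\lambda_1+\lambda_2\delta+16\varepsilon.$$
Thus $\Psi(\delta',\delta/2)\ge0$, and (8) again gives $\delta'\le\theta$. □

## Appendix D: Proof of Proposition 5

We first compute the limit of the algorithm for any deterministic instance in which two reliable agents have cost $r_X$ and two have cost $r_Y$. The Byzantine agent always sends a value above all values held or broadcast by reliable agents. By symmetry, the agents within each pair keep identical tables, denoted by $X$ and $Y$.

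Each agent discards the Byzantine value. If its differences to the three reliable neighbors are $e_1,e_2,e_3$, its consensus term is
$$b\big(e_1+e_2+e_3-\min\{0,e_1,e_2,e_3\}\big).$$
This expression is Lipschitz, so stale broadcasts change it by $O(\psi(k))=o(\zeta_k)$.

Put $d=X-Y$ and $M=(X+Y)/2$. At the $k$th visit to a pair with successor $s'$, the entries at that pair are updated by
$$d^+=(1-3b-\zeta_k)d+\zeta_k\big(r_X-r_Y+\gamma\min X(s',\cdot)-\gamma\min Y(s',\cdot)+o(1)\big),$$
$$M^+=(1-\zeta_k)M+\tfrac b2|d|+\zeta_k\big(\bar r_{\mathcal R}+\tfrac\gamma2\min X(s',\cdot)+\tfrac\gamma2\min Y(s',\cdot)+o(1)\big).$$

Since $3b+\zeta_k<1$, the first recursion gives $|d^+|\le(1-3b)\|d\|+O(1)$, so $d$ is bounded. It then gives $|d^+|\le(1-3b)|d|+o(1)$, so $d\to0$ at every pair. Hence $d^+=(1-3b)d+\zeta_k(r_X-r_Y+o(1))$. As $\zeta_k/\zeta_{k+1}\to1$, it follows that $d/\zeta_k\to(r_X-r_Y)/(3b)$.

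The second recursion becomes
$$M^+=(1-\zeta_k)M+\zeta_k\big(r^\dagger+\gamma\min M(s',\cdot)+o(1)\big),\qquad r^\dagger=\bar r_{\mathcal R}+\tfrac16|r_X-r_Y|.$$
Contraction keeps $\|M-Q[r^\dagger]\|$ bounded. Every pair is visited infinitely often and $\sum_k\zeta_k=\infty$, so the upper limit $e$ of this norm satisfies $e\le\gamma e$. Thus all reliable tables converge to $Q[r^\dagger]$.

Now take states $u_1,u_2,z$. Action $0$ swaps $u_1$ and $u_2$ and fixes $z$. Action $1$ leads from each $u_i$ to $z$, and from $z$ to $u_1$. Uniformly random actions visit every pair infinitely often. Let $f(u_1)=1/2$, $f(u_2)=-1/2$, and $f(z)=0$. Give the two pairs of agents the optimal Q-tables $ga+f(s)$ and $ga-f(s)$, where $a\in\{0,1\}$.

Then $c=1$ and $\bar r_{\mathcal R}(s,a)=Q^{\mathcal R*}(s,a)=ga$. The gap is $g$, and action $0$ is optimal everywhere. Since $r_X-r_Y=2(f-\gamma Pf)$, the nonnegative cost $r^\dagger$ satisfies
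$$r^\dagger(z,0)=0,\qquad r^\dagger(u_i,0)=\frac{1+\gamma}6,\qquad r^\dagger(u_i,1)=g+\frac16.$$
Action $1$ is strictly optimal for $r^\dagger$ at $u_i$ whenever $g+1/6<(1+\gamma)/(6h)$, that is, whenever $g<\gamma/(3h)$. □
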